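\documentclass{elsarticle}

\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\nt}[1]{\Vert#1\Vert_2}
\newcommand{\nf}[1]{\Vert#1\Vert_F}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cS}{\mathcal S}
\newcommand{\cL}{\mathcal L}
\newcommand{\cO}{\mathcal O}
\newcommand{\iu}{\mathrm i}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\low}{low}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\begin{frontmatter}

\title{A strongly stable algorithm for the symplectic $LL^T$ factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The symplectic factorization $A=LL^T$ of a symmetric positive definite symplectic matrix can be computed with a small backward error by a method of Cholesky type. That method may break down, and its factor need not be symplectic to working accuracy. We give an algorithm without these defects. Let $A\in\mathbb R^{2n\times 2n}$ be any symmetric matrix, at Frobenius distance $\delta$ from the symmetric positive definite symplectic matrices. For the computed factor $\tilde L$ there is an exactly symplectic matrix $L$ of the same triangular form such that
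$\nf{\tilde L-L}\le\varepsilon\nt{L}$ and $\nf{A-LL^T}\le\varepsilon\nt{A}+\frac32\delta$.

A Las Vegas version of the algorithm attains $\varepsilon=\mathrm{poly}(n)\,u$, where $u$ is the unit roundoff, whatever the condition number of $A$. It uses at most two symmetric eigendecompositions and an expected $\cO(n^3)$ further flops, all in working precision. A deterministic version loses at most a factor $\cO(\log(1/u))$ in cost and accuracy. We assume the standard floating-point model without underflow or overflow, a backward stable eigensolver, and $\varepsilon\le1/20$. The bounds are normwise, and the polynomial has higher degree than the one for Cholesky factorization.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Bujok, Rozlo\v{z}n\'{\i}k, Smoktunowicz and Smoktunowicz \cite{BRSS} proved that the symplectic $LL^T$ factorization can be computed with a small backward error. Their theorem does not guarantee that the computed factor is close to a symplectic matrix. We show that both properties can be obtained together, however ill-conditioned the data are.

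\begin{definition}
Let $J=\left(\begin{smallmatrix}0&I\\-I&0\end{smallmatrix}\right)\in\mathbb R^{2n\times2n}$ and $\Omega(X)=X^TJX-J$. We call $X$ symplectic if $\Omega(X)=0$. We write $\cS$ for the set of symmetric positive definite symplectic matrices, and $\cL$ for the set of symplectic matrices of the form
\begin{equation}\label{form}
L=\begin{pmatrix}L_{11}&0\\L_{21}&L_{22}\end{pmatrix},
\end{equation}
with $L_{11}$ lower triangular, $L_{22}$ upper triangular, and positive diagonal. For a symmetric matrix $A$ we put $\delta(A)=\inf_{B\in\cS}\nf{A-B}$.
\end{definition}

Each $A\in\cS$ equals $LL^T$ for exactly one $L\in\cL$; see \cite[Theorem 5.2]{Dopico}. This factorization leads to the Iwasawa decomposition, for which we refer to \cite{Benzi,Houde,Tam}. Two algorithms for it were studied in \cite{Maks}. Both obtain the first block column from $A_{11}=L_{11}L_{11}^T$ and $A_{12}=L_{11}L_{21}^T$. Algorithm $W_1$ then sets $L_{22}=L_{11}^{-T}$, whereas Algorithm $W_2$ finds $L_{22}$ from $L_{22}L_{22}^T=A_{22}-L_{21}L_{21}^T$. The best stability result known to us is the following one, in which $u$ is the unit roundoff and $\gamma_k=ku/(1-ku)$.

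\begin{theorem}[{\cite[Theorem 3.8]{BRSS}}]\label{old}
Let $A$ be symmetric positive definite and $4n\gamma_{n+2}<1$. If Algorithm $W_2$ does not break down, then its output satisfies $\tilde L\tilde L^T=A+E$ with
\[
|E|\le u|A|+\gamma_{n+1}|\tilde L||\tilde L^T|,\qquad \nt{E}\le4n\gamma_{n+2}\nt{A}.
\]
\end{theorem}

Algorithm $W_2$ can break down on exactly symplectic input. On rounded input it can return a factor at relative distance of order $\sqrt u$ from the symplectic group; see Section~\ref{examples}. Algorithm $W_1$ enforces part of the structure, but it is unstable, and its error bound contains $\kappa_2(A_{11})$ \cite[Theorem 3.12]{BRSS}.

To describe our algorithm we need one convention. For matrices of order $2n$, the word ``triangular'' and the QR and LU factorizations refer to the index order
\begin{equation}\label{order}
1,\ 2,\ \dots,\ n,\ 2n,\ 2n-1,\ \dots,\ n+1 .
\end{equation}
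In this order the matrix (\ref{form}) is lower triangular. For nonsingular $X$ we denote by $\cQ(X)$ the orthogonal factor in $X=QR$, where $R$ has positive diagonal. We also put $g(x)=x+\sqrt{1+x^2}$.

\medskip
\noindent{\bf Algorithm $W_3$}

\noindent
The input is a symmetric matrix $A\in\mathbb R^{2n\times2n}$. The integer $m$ is a power of two, and $\zeta$ is a small tolerance specified in Theorem~\ref{general}.
\begin{enumerate}
\item $K=\frac12(A-J^TAJ)$. Compute its eigenvalues $\mu_1\ge\dots\ge\mu_{2n}$ and the matrix $\left(\begin{smallmatrix}X_1\\X_2\end{smallmatrix}\right)$ of eigenvectors for $\mu_1,\dots,\mu_n$.
\item $X_1+\iu X_2=ZR$ (complex Householder QR, with $r_{jj}\ge0$).
\item $\lambda_j=\max(\mu_j,u\mu_1)$ and $\sigma_j=g(\lambda_j)^{1/2}$ for $j\le n$; $\Sigma=\diag(\sigma_j)$; $s=\max(1,u\sigma_n)$.
\item $D=\diag(\Sigma/s,\,s\Sigma^{-1})^{1/m}$ (repeated square roots).
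\item If $s>1$, replace $Z$ by $e^{\iu\phi}Z$, where $\sin\phi$ is the element of $\{0,4\zeta,\dots,4n\zeta\}$ farthest from the set of singular values of $\re Z$.
\item $V_0=\left(\begin{smallmatrix}\re Z&-\im Z\\ \im Z&\re Z\end{smallmatrix}\right)^T$.
\item For $i=1,\dots,m$: $Q_i=\cQ(DV_{i-1})$ and $V_i=\frac12(Q_i+J^TQ_iJ)$.
\item $L=V_0^T\diag(\Sigma,\Sigma^{-1})V_m$. Set the entries outside the pattern (\ref{form}) to zero, and raise any diagonal entry below $u\sigma_1$ to that value.
\end{enumerate}
\noindent{\bf Cost:} at most two symmetric eigendecompositions of order $2n$, $m$ QR factorizations, and $\cO(n^3+mn^2)$ further flops.

\medskip
In the \emph{deterministic version}, $m$ is the least power of two for which the computed entries of $D$ are at most $2$, and step 7 uses Householder QR. In the \emph{randomized version}, $m=16$ and step 7 uses Algorithm RG of Section~\ref{rounding}. Step 5 is needed only when $\nt A$ is of order $u^{-2}$ or larger.

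\begin{theorem}\label{main}
Assume the standard floating-point model without underflow or overflow, and a backward stable symmetric eigensolver, as stated in {\rm(A1)} and {\rm(A2)} of Section~\ref{rounding}. There is a polynomial $p$ with the following property. Let $A\in\mathbb R^{2n\times2n}$ be any symmetric floating-point matrix, and suppose that $\varepsilon=m\,p(n)\,u\le1/20$. Then Algorithm $W_3$ does not break down, its output $\tilde L$ has the form (\ref{form}), and there is $L\in\cL$ such that
\begin{equation}\label{mainbound}
\nf{\tilde L-L}\le\varepsilon\nt{L},\qquad
\nf{A-LL^T}\le\varepsilon\nt{A}+\tfrac32\,\delta(A).
\end{equation}
All operations are in working precision. Apart from the eigendecompositions, the cost is as follows.
\begin{itemize}
\item[\rm(a)] The randomized version has $m=16$ and takes an expected $\cO(n^3)$ flops. The bounds (\ref{mainbound}) hold for every output it can return.
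\item[\rm(b)] The deterministic version takes $\cO(mn^3)$ flops, where
\[
m=\cO\bigl(\min\{\log(2+\nt A),\ \log(1/u)\}\bigr).
\]
\end{itemize}
\end{theorem}

Thus, if $A$ is in $\cS$ or is a rounded element of $\cS$, then $\tilde L$ is close to the exact symplectic factor of a nearby matrix \emph{in $\cS$}. This is the mixed forward-backward form of strong stability in the sense of Bunch \cite{Bunch}. Remark~\ref{sharp} shows that neither the forward error nor the term $\delta(A)$ can be removed.

Several ingredients come from earlier work. Steps 1 and 2 compute a Takagi factorization; see \cite{BGG} for another method and \cite{Houde} for its role in symplectic decompositions. A different rounding to the symplectic group, which does not preserve triangular form and whose bound grows with the squared norm, is analyzed in \cite[Lemma 4.3]{Fanizza}. Factoring a product by successive QR steps is classical, see \cite{Stewart}, and our proof of Lemma~\ref{shadow} follows the shadowing argument of hyperbolic dynamics. Householder QR has row-wise error bounds when column pivoting is used \cite{Cox}, but pivoting would destroy the form (\ref{form}). We use instead the observation of Demmel, Dumitriu and Holtz \cite{DDH} that a random multiplier makes a QR factorization rank revealing. We show that a single multiplier serves all stages of a Givens reduction, also in the presence of rounding errors.

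Section~\ref{theory} contains the results that hold in exact arithmetic. Section~\ref{rounding} gives the rounding error analysis and proves Theorem~\ref{main}. Examples and conclusions follow in Sections~\ref{examples} and~\ref{conclusions}.

Throughout, $N=2n$. We write $a\lesssim b$ if $a\le cb$ for an absolute constant $c$. For matrices, $X=Y+\cO(t)$ means $\nf{X-Y}\lesssim t$, so no dependence on $n$ or on the data is hidden. A hypothesis $t\ll1$ means that $t$ is below a sufficiently small absolute constant.

\section{Theoretical properties of the factorization}\label{theory}

The map $\theta(X)=J^TX^{-T}J$ is an automorphism of the group of nonsingular matrices, and its fixed points are the symplectic matrices. It preserves orthogonality. Since $J$ is a signed permutation that reverses the order (\ref{order}), $\theta$ also preserves lower and upper triangular matrices, including those with unit or positive diagonal. By uniqueness of the factorizations,
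\begin{equation}\label{equivariant}
\cQ(\theta(X))=\theta(\cQ(X)),
\end{equation}
and the QR and LU factors of a symplectic matrix are symplectic.

We first identify the element of $\cS$ that Algorithm $W_3$ factors. We use the known inequality
\begin{equation}\label{lip}
\nf{h(X)-h(Y)}\le\ell\,\nf{X-Y},
\end{equation}
valid for symmetric $X,Y$ and a real function $h$ with Lipschitz constant $\ell$. It follows by comparing entries in an eigenbasis of $X$ on the left and of $Y$ on the right.

\begin{lemma}\label{proj}
Let $A$ be symmetric, $K=\frac12(A-J^TAJ)$ and $\hat A=g(K)$. Then $\hat A\in\cS$, $\nt K\le\nt{\hat A}$, and
\[
\nf{A-\hat A}\le\sqrt2\,\delta(A).
\]
\end{lemma}

\begin{proof}
We have $J^TKJ=-K$, $g>0$ and $g(-x)=1/g(x)$. Hence $J^T\hat AJ=\hat A^{-1}$ and $\hat A\in\cS$. The spectrum of $K$ is symmetric about zero, so $\nt{\hat A}=g(\nt K)\ge\nt K$.

Put $f(x)=\sqrt{1+x^2}$ and $C=A-K$. Let $B\in\cS$ and $K_B=\frac12(B-J^TBJ)=\frac12(B-B^{-1})$. Then $B=K_B+f(K_B)$. The map $X\mapsto J^TXJ$ negates $K-K_B$ and fixes $C-f(K_B)$. These two matrices are therefore orthogonal in the Frobenius inner product, and their sum is $A-B$. By (\ref{lip}),
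\[
\nf{A-\hat A}=\nf{C-f(K)}\le\nf{C-f(K_B)}+\nf{K_B-K}\le\sqrt2\,\nf{A-B}.\qedhere
\]
\end{proof}

We need the classical expansion of the QR factorization at the identity. With $\low(X)$ the strictly lower triangular part of $X$, it reads
\begin{equation}\label{expand}
\cQ(I+X)=I+\low(X)-\low(X)^T+\cO(\nf X^2),\qquad\nf X\ll1 .
\end{equation}
To see that the constant is absolute, write $I+X=(I+S)(I+T)$ for the QR factorization. By \cite[Theorem 1.4]{Sun}, the Cholesky factor of $I+E$ is $I+\cO(\nf E)$ when $\nt E\le\frac12$. Hence $T$ and $S$ are $\cO(\nf X)$, and (\ref{expand}) follows from $X=S+T+ST$ and $S+S^T=-S^TS$.

The next lemma explains the averaging in step 7. It turns an arbitrary backward error into a symplectic one.

\begin{lemma}\label{average}
Let $M$ be symplectic, $\kappa_2(M)\le\kappa$, $\nf F\le t$ and $\kappa t\ll1$. Put $Q=\cQ(M(I+F))$. Then there is a symplectic matrix $G=I+\cO(t)$ such that
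\[
\tfrac12(Q+J^TQJ)=\cQ(MG)+\cO(\kappa^2t^2).
\]
\end{lemma}

\begin{proof}
Let $M=Q_0R_0$ be the QR factorization. For $X=\cO(t)$, formula (\ref{expand}) gives
\begin{equation}\label{linear}
\cQ(M(I+X))=Q_0\,\cQ(I+R_0XR_0^{-1})=Q_0+\ell(X)+\cO(\kappa^2t^2),
\end{equation}
where $\ell$ is linear and $\nf{\ell(X)}\le2\kappa\nf X$. Put $F^\sharp=-J^TF^TJ$, so that $\theta(I+F)=I+F^\sharp+\cO(t^2)$. By (\ref{equivariant}), $J^TQJ=\cQ(M\theta(I+F))$. Two applications of (\ref{linear}) yield
\[
\tfrac12(Q+J^TQJ)=Q_0+\ell(H)+\cO(\kappa^2t^2),\qquad H=\tfrac12(F+F^\sharp).
\]
Since $H^\sharp=H$, the matrix $G=e^H=I+H+\cO(t^2)$ is fixed by $\theta$. Now apply (\ref{linear}) with $X=G-I$.
\end{proof}

Errors made between the $m$ factors $D$ might seem to be amplified by powers of $\kappa_2(D)$. The following lemma moves them to the two ends of the product at the cost of an absolute constant.

\begin{lemma}\label{shadow}
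Let $D$ be a positive diagonal symplectic matrix whose diagonal is nonincreasing in the order (\ref{order}). Let $G_1,\dots,G_m$ be symplectic, with $t=\sum_i\nf{G_i-I}\le1/18$. Then
\[
DG_m\cdots DG_2\,DG_1=XD^mY,
\]
where $X$ and $Y$ are symplectic, $\nf{X-I}\le9t$ and $\nf{Y-I}\le9t$.
\end{lemma}

\begin{proof}
Put $a_i=\nf{G_i-I}$ and $t_i=a_1+\dots+a_i$. We prove by induction that $DG_i\cdots DG_1=X_iD^iY_i$, where $X_i$ and $Y_i$ are symplectic and within $9t_i$ of $I$, and $X_i$ is unit lower triangular. Start with $X_0=Y_0=I$.

The hypothesis for $i$ gives $\nt{X_i},\nt{Y_i}\le\frac32$ and $\kappa_2(X_i)\le3$. Thus $X_i^{-1}G_{i+1}X_i=I+E$ with $\nf E\le3a_{i+1}$. This symplectic matrix has an LU factorization $T_lT_u$ with symplectic factors. By \cite[Theorem 9.15]{Higham}, each factor is within $\nf E/(1-\nt E)\le6a_{i+1}$ of $I$ in the Frobenius norm. Set
\[
X_{i+1}=D\,X_iT_l\,D^{-1},\qquad Y_{i+1}=D^{-i}T_uD^{i}\,Y_i .
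\]
Then $DG_{i+1}X_iD^iY_i=X_{i+1}D^{i+1}Y_{i+1}$. The map $T\mapsto DTD^{-1}$ does not increase the modulus of any entry of a lower triangular matrix. The same holds for $T\mapsto D^{-i}TD^i$ and upper triangular matrices. Hence both new matrices are within $9t_i+\frac32\cdot6a_{i+1}=9t_{i+1}$ of $I$.
\end{proof}

The last two lemmas serve step 5 and Algorithm RG, respectively.

\begin{lemma}\label{phase}
Let $Z$ be unitary. The smallest singular value of $\re(e^{\iu\phi}Z)$ is at least the distance from $|\sin\phi|$ to the set of singular values of $\re Z$.
\end{lemma}

\begin{proof}
Let $e^{2\iu\psi_j}$ be the eigenvalues of the unitary matrix $Z^TZ$. The matrix $\re(e^{\iu\phi}Z)=\frac12e^{-\iu\phi}\bar Z(I+e^{2\iu\phi}Z^TZ)$ has singular values $|\cos(\psi_j+\phi)|$. Expanding $\cos((\psi_j+\phi)-\phi)$ and $\sin((\psi_j+\phi)-\psi_j)$ gives
$\bigl|\,|\cos\psi_j|-|\sin\phi|\,\bigr|\le|\cos(\psi_j+\phi)|$.
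\end{proof}

\begin{lemma}\label{reveal}
Let $B,R\in\mathbb R^{q\times q}$ be nonsingular, with $\frac12\nt{Rx}\le\nt{Bx}\le2\nt{Rx}$ for all $x$. Let $\tau_1\ge\dots\ge\tau_q$ be the singular values of $R$, and let $W$ contain its first $j$ right singular vectors, $1\le j<q$. Suppose that $\Gamma\in\mathbb R^{q\times j}$ satisfies $\nt\Gamma\nt{(W^T\Gamma)^{-1}}\le\omega$ and that the last $q-j$ rows of $B\Gamma$ vanish. Then
\begin{equation}\label{graded}
\nt{B^{-1}e_j}\le2\omega/\tau_j,\qquad \nt{e_i^TB}\le2\omega\,\tau_{j+1}\quad(i>j).
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathcal H$ be the range of $\Gamma$. Then $B\mathcal H=\mathrm{span}(e_1,\dots,e_j)$, and $\nt{W^Tx}\ge\nt x/\omega$ on $\mathcal H$. Two subspaces of equal dimension have the same largest principal angle as their orthogonal complements. Hence $\nt{(I-WW^T)x}\ge\nt x/\omega$ on $\mathcal H^\perp$.

For $x=B^{-1}e_j\in\mathcal H$ we get $1=\nt{Bx}\ge\frac12\nt{Rx}\ge\tau_j\nt x/(2\omega)$. For $x=B^Te_i\in\mathcal H^\perp$ we use $(B^TB)^{-1}\succeq\frac14(R^TR)^{-1}$ and get $1=\nt{B^{-T}x}\ge\frac12\nt{R^{-T}x}\ge\nt x/(2\omega\tau_{j+1})$.
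\end{proof}

With $\omega=1$, the first bound in (\ref{graded}) also holds for $j=q$ and the second for $j=0$.

\section{Rounding error analysis}\label{rounding}

We make two assumptions.
\begin{itemize}
\item[(A1)] Each of the operations $+,-,\times,/,\sqrt{\ \cdot\ }$ has relative error at most $u$. Comparisons and sign changes are exact, and no underflow or overflow occurs.
\item[(A2)] For a symmetric floating-point matrix $K$ of order $N$, the eigensolver returns $\mu_1\ge\dots\ge\mu_N$ and $\tilde X$ such that, for some orthogonal $X$,
\[
K+\Delta K=X\diag(\mu_j)X^T,\quad\nf{\Delta K}\le\varepsilon_0\nt K,\quad\nf{\tilde X-X}\le\varepsilon_0 .
\]
Here $\varepsilon_0=p_0(n)u$ for a polynomial $p_0$.
\end{itemize}
Assumption (A2) is the usual guarantee for the symmetric QR algorithm \cite[Section 8.3]{GVL}. Enlarging $p_0$, we may suppose that $\varepsilon_0\ge N^{5/2}u$. The randomized version also draws independent standard normal numbers and rounds them to working precision.

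We recall the properties of Householder QR from \cite[Section 19.3]{Higham}. For a real or complex square matrix $B$ of order at most $N$, there are a unitary $P$ and an upper triangular $R$ with nonnegative diagonal such that the computed factor $\tilde P$ satisfies
\begin{equation}\label{house}
PR=B+\cO(N^{5/2}u\nt B),\qquad\tilde P=P+\cO(N^{5/2}u).
\end{equation}
A linear system solved by this factorization has columnwise relative backward errors $\lesssim N^2u$ in the matrix and the right-hand side \cite[Theorem 19.5]{Higham}. So an inverse computed in this way has error $\cO(N^3u\,\kappa_2(B)\nt{B^{-1}})$, provided that $N^3u\,\kappa_2(B)\ll1$.

We begin with steps 1--3 of Algorithm $W_3$.

\begin{lemma}\label{takagi}
Let $\varepsilon_0\ll1$. Write $K=\frac12(A-J^TAJ)=\left(\begin{smallmatrix}K_1&K_2\\K_2&-K_1\end{smallmatrix}\right)$ and $H=K_1+\iu K_2=H^T$. Let $\tilde Z$ and $\Lambda=\diag(\lambda_j)$ be computed in steps 1--3. Then there is a unitary $Z$ with
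\[
\tilde Z=Z+\cO(\varepsilon_0),\qquad H=Z\Lambda Z^T+\cO(\sqrt n\,\varepsilon_0\nt K).
\]
\end{lemma}

\begin{proof}
Including the error in forming $K$, we have $K+\Delta=X\diag(\mu_j)X^T$ with $\nf\Delta\le\tau$, where $\tau$ is a constant multiple of $\varepsilon_0\nt K$. Let $r$ be the number of $\mu_j$ greater than $2\tau$. The spectrum of $K$ is symmetric about zero, so $r\le n$, $\mu_n\ge-\tau$ and $\mu_1\ge0$.

Let $Y$ consist of the first $r$ columns of $X$, and put $M=\diag(\mu_1,\dots,\mu_r)$ and $S=Y^TJY$. From $KJ+JK=0$ we get $MS+SM=Y^T(\Delta J+J\Delta)Y$, and hence $\nf S\le\frac12$.

Identify $\left(\begin{smallmatrix}a\\b\end{smallmatrix}\right)\in\mathbb R^{2n}$ with $a+\iu b\in\mathbb C^n$. Then $K$ acts as $z\mapsto H\bar z$. The complex form $W$ of $Y$ satisfies $W^*W=I+\iu S$ and $H\bar W=WM+\cO(\tau)$. Let $Z$ and $R$ be the exact factors that (\ref{house}) provides for step 2. Denote by $Z_r$ the first $r$ columns of $Z$ and by $R_r$ the leading $r\times r$ block of $R$. Then $Z_rR_r=W+\cO(\varepsilon_0)$, so $\nt{R_r^{-1}}\le2$ and
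\[
Z^*H\bar Z_r=\begin{pmatrix}R_rM\bar R_r^{-1}\\0\end{pmatrix}+\cO(\tau).
\]
The matrix $R_rM\bar R_r^{-1}$ is upper triangular with diagonal $M$, and $Z^*H\bar Z$ is symmetric. Therefore $Z^*H\bar Z=\diag(M,T)+\cO(\tau)$, where $T$ is its trailing block.

Let $w\in\mathbb C^{n-r}$ be a unit vector, $z=Z\left(\begin{smallmatrix}0\\w\end{smallmatrix}\right)$, and $x$ the real form of $z$. Then $Y^Tx=\re(W^*z)=\cO(\varepsilon_0)$, and so
\[
\re(w^*T\bar w)=x^TKx\le3\tau+\mu_1\nt{Y^Tx}^2\lesssim\tau .
\]
For a complex symmetric $T$, the maximum of the left-hand side is $\nt T$, by the Takagi factorization. Thus $\nf T\lesssim\sqrt n\,\tau$. Finally, $|\lambda_j-\mu_j|\lesssim\tau$ for $j\le n$, and $|\mu_j|\le2\tau$ for $r<j\le n$.
\end{proof}

Step 7 requires the following property of the QR procedure.

\begin{definition}\label{stable}
A procedure for computing $\cQ(B)$ is \emph{$(\kappa,\eta)$-stable} if the following holds. Whenever the floating-point matrix $B$ equals $DV$, with $D$ positive diagonal, $\kappa_2(D)\le\kappa$ and $\nt V,\nt{V^{-1}}\le2$, the output $\tilde Q$ satisfies
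\[
\nf{\tilde Q-\cQ(B(I+F))}\le\eta\quad\text{for some $F$ with }\nf F\le\eta .
\]
\end{definition}

By (\ref{house}), Householder QR is $(\kappa,\eta)$-stable with $\eta\lesssim\kappa N^{5/2}u$ when this quantity is small. This suffices for the deterministic version. To keep $m$ bounded we need a procedure for which $\eta$ does not grow with $\kappa$. While constructing it we relabel the indices (\ref{order}) as $1,\dots,N$.

Let $0\ne w\in\mathbb R^q$, $2\le q\le N$. Put $t_q=w_q$ and, for $j=q-1,\dots,1$,
\[
t_j=(w_j^2+t_{j+1}^2)^{1/2},\qquad\alpha_j=w_j/t_j,\qquad\beta_j=t_{j+1}/t_j,
\]
with $\alpha_j=1$, $\beta_j=0$ if $t_j=0$. The \emph{sweep} defined by $w$ maps a matrix $X$ with rows $x_1,\dots,x_q$ to the matrix with rows $y_1,z_1,\dots,z_{q-1}$, where
\[
y_q=x_q,\qquad y_j=\alpha_jx_j+\beta_jy_{j+1},\qquad z_j=-\beta_jx_j+\alpha_jy_{j+1}.
\]
These are Givens rotations of adjacent rows, applied from the bottom up. The result is $U^TX$, where $U^T$ is orthogonal and upper Hessenberg, and $U^Tw=\nt we_1$.

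\begin{lemma}\label{sweep}
Let $Nu\ll1$, and let $w$ and $X$ have floating-point entries. The computed sweep equals $U^TX+\cO(N^{3/2}u\nf X)$, and its rows $\tilde z_j$ satisfy
\[
\nt{\tilde z_j-z_j}\lesssim Nu\,\bigl(\nt{\tilde z_j}+\nf{X(j+1:q,:)}\bigr).
\]
\end{lemma}

\begin{proof}
Only nonnegative numbers are added in forming $t_j$, so the computed $t_j,\alpha_j,\beta_j$ have relative errors $\lesssim Nu$. If $t_j=0$, then $y_j=x_j$. Otherwise, the coefficient of $x_i$ in $y_j$ is $\beta_j\cdots\beta_{i-1}\alpha_i=w_i/t_j$, where $\alpha_q=1$. The product of the computed coefficients telescopes in the same way. Hence each term in each entry of $\tilde y_j$ carries a relative error $\lesssim Nu$.

Put $\nu_j=\nf{X(j+1:q,:)}$. The Cauchy--Schwarz inequality gives $\nt{y_{j+1}}\le\nu_j$ and $\nt{\tilde y_{j+1}-y_{j+1}}\lesssim Nu\,\nu_j$ for $j\ge0$. Since $|\beta_j|\nt{x_j}\le\nt{z_j}+\nu_j$, we obtain
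\[
\nt{\tilde z_j-z_j}\lesssim Nu\,(|\beta_j|\nt{x_j}+\nu_j)\lesssim Nu\,(\nt{z_j}+\nu_j).
\]
Both assertions follow.
\end{proof}

\medskip
\noindent{\bf Algorithm RG} (randomized Givens QR)

\noindent
The input is a nonsingular matrix $B\in\mathbb R^{N\times N}$, and the output approximates $\cQ(B)$.
\begin{enumerate}
\item Draw a standard Gaussian matrix $\Gamma\in\mathbb R^{N\times N}$. Set $P=\cQ(B\Gamma)$ (Householder).
\item $B_0=P^TB$. Solve $B_0^TC_0=I$ (Householder).
\item For $k=0,\dots,N-2$, apply the sweep defined by the first column of $B_k$ to $B_k$, to $C_k$, and to the last $N-k$ rows of $P^T$. Delete the first row and column of the first two results to obtain $B_{k+1}$ and $C_{k+1}$.
\item With $\nu_{k,j}=\nf{B_k(j+1:N-k,:)}$ and $\nu_{-1,j}=0$, compute
\[
\rho=\sum_{k=0}^{N-1}\sum_{j=1}^{N-k}\nt{e_j^TC_k}\bigl(\nt{e_j^TB_k}+\nu_{k-1,j}\bigr).
\]
If $\rho>10^6N^{13/2}$, start again from step 1.
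\item If the scalar $B_{N-1}$ is negative, negate the last column of $P$. Return $P$.
\end{enumerate}
\noindent{\bf Cost:} $\cO(N^3)$ flops per attempt.

\begin{theorem}\label{RG}
Let $\kappa\ge1$ and $\kappa^2N^8u\ll1$. Then Algorithm RG is $(\kappa,\eta)$-stable with $\eta\lesssim N^8u$. On the inputs of Definition~\ref{stable} it does not break down, and each attempt passes the test in step 4 with probability at least $\frac12$.
\end{theorem}

\begin{proof}
The analysis is invariant under scaling, so let $\nt B=1$. Then $\nt{B^{-1}}\le4\kappa$. Below, $B_k$ and $C_k$ are the computed matrices, $\tilde P$ is the computed matrix of step 1, and $P_0$ is the orthogonal matrix that (\ref{house}) associates with it. Let $U_k^T$ be the exact sweep defined by the first column of $B_k$, and put $P_{k+1}=P_k\diag(I_k,U_k)$.

\smallskip
\emph{Normwise bounds.} By (\ref{house}), Lemma~\ref{sweep} and induction on $k$,
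\begin{equation}\label{crude}
P_k^TB^{(k)}=\begin{pmatrix}*&*\\0&B_k\end{pmatrix}\quad\text{for some }B^{(k)}=B+\cO(N^3u).
\end{equation}
Hence $B_k$ is nonsingular, $\nt{B_k}\le2$ and $\nt{B_k^{-1}}\le8\kappa$. In particular there is no breakdown. In the same way, $C_k$ is the trailing block of $P_k^TB^{-T}$ up to $\cO(\kappa^2N^3u)$. By (\ref{crude}), $B_k^{-T}$ is the trailing block of $P_k^T(B^{(k)})^{-T}$. Thus $C_k=B_k^{-T}+\cO(\kappa^2N^3u)$, while every row of $B_k^{-T}$ has norm at least $\frac12$. So the computed $\rho$ is within a factor $2$ of
\[
\rho^*=\sum_{k,j}\nt{B_k^{-1}e_j}\bigl(\nt{e_j^TB_k}+\nu_{k-1,j}\bigr).
\]

\emph{Accuracy of an accepted attempt.} Define $\Delta_k$ by
\[
\tilde P^TB=B_0-\Delta_0,\qquad
U_{k-1}^TB_{k-1}=\begin{pmatrix}\nt{B_{k-1}e_1}&*\\0&B_k-\Delta_k\end{pmatrix}\quad(k\ge1).
\]
We have $|\Delta_0|\le\gamma_N|\tilde P^T||B|$ and $B=DV$. Therefore
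\[
\nt{e_j^T\Delta_0}\le2\gamma_N\sqrt N\,\nt{D\tilde Pe_j}\le4\gamma_N\sqrt N\,\nt{e_j^T\tilde P^TB}.
\]
Together with Lemma~\ref{sweep}, applied to $B_{k-1}$ without its first column, this gives
\[
\nt{e_j^T\Delta_k}\lesssim N^{3/2}u\,\bigl(\nt{e_j^TB_k}+\nu_{k-1,j}\bigr)\qquad(k\ge0).
\]
The matrices $E_k=B_k^{-1}\Delta_k=\sum_j(B_k^{-1}e_j)(e_j^T\Delta_k)$ thus satisfy
\[
\sum_k\nf{E_k}\lesssim N^{3/2}u\,\rho^*\lesssim N^8u .
\]
Let $I+F$ be the product, from left to right, of the matrices $\diag(I_k,I-E_k)^{-1}$ for $k=0,\dots,N-1$. Then $F=\cO(N^8u)$. Let $U$ be $P_0^TP_{N-1}$ with the sign change of step 5. Since $(B_k-\Delta_k)(I-E_k)^{-1}=B_k$, the matrix $U^T\tilde P^TB(I+F)$ is upper triangular with positive diagonal. By (\ref{expand}) and (\ref{house}),
\[
\cQ(B(I+F))=\cQ(\tilde P^{-T}U)=P_0U+\cO(N^{5/2}u).
\]
By Lemma~\ref{sweep}, the output is $P_0U+\cO(N^3u)$. This proves stability.

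\smallskip
\emph{Probability of acceptance.} Let $R_k$ be the trailing block of order $N-k$ of the exact triangular QR factor of $B$. Let $\tau_{k,1}\ge\tau_{k,2}\ge\cdots$ be its singular values, and let $W_{k,j}$ contain its first $j$ right singular vectors. These objects depend neither on $\Gamma$ nor on the rounding errors of the attempt. Deleting the first row of $R_{k-1}$ gives $(0\ \ R_k)$, so by interlacing
\begin{equation}\label{interlace}
\tau_{k-1,j+1}\le\tau_{k,j}.
\end{equation}
Moreover, $\nt{R_kx}=\min_v\nt{B\left(\begin{smallmatrix}v\\x\end{smallmatrix}\right)}$, and by (\ref{crude}) the same formula relates $B_k$ to $B^{(k)}$. As $\kappa N^3u\ll1$, it follows that $\frac12\nt{R_kx}\le\nt{B_kx}\le2\nt{R_kx}$.

For $1\le j<N-k$ put
\[
\xi_{k,j}=\bigl\Vert\bigl(W_{k,j}^T\,\Gamma(k+1:N,1:j)\bigr)^{-1}\bigr\Vert_2 .
\]
The matrix inverted here is standard Gaussian, so $\Pr(\xi_{k,j}\ge t)\le2.35\sqrt N/t$ by \cite[Theorem 3.3]{SST}. With $b=10N^{5/2}$, integration gives $\mathbb E\min(\xi_{k,j},b)^2\le4.7\sqrt N\,b$. There are fewer than $N^2/2$ pairs $(k,j)$. By Markov's inequality, $\sum\min(\xi_{k,j},b)^2\ge b^2$ has probability at most $0.235$. Also $\Pr(\nt\Gamma>4\sqrt N)\le e^{-2N}$ by \cite{DS}. So, with probability at least $\frac12$,
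\begin{equation}\label{good}
\sum_{k,j}\xi_{k,j}^2\le100N^5\quad\text{and}\quad\nt\Gamma\le4\sqrt N .
\end{equation}
We show that (\ref{good}) implies acceptance, whatever the rounding errors are.

By (\ref{house}), $P_0^T(B\Gamma+\Delta)$ is upper triangular for some $\Delta=\cO(N^3u)$. Each sweep is upper Hessenberg, so $P_k^T(B\Gamma+\Delta)$ has at most $k$ nonzero subdiagonals. Its last $N-k$ rows thus form an upper trapezoidal matrix. By (\ref{crude}), this matrix can be written as $B_k\Gamma_k$ with
\[
\Gamma_k=\Gamma(k+1:N,:)+\cO(\kappa N^{7/2}u).
\]
Since $\xi_{k,j}\le b$ and $\kappa N^6u\ll1$, Lemma~\ref{reveal} applies to $B_k$, $R_k$ and $\Gamma_k(:,1:j)$ with $\omega_{k,j}=16\sqrt N\,\xi_{k,j}$. Put $\omega_{k,0}=\omega_{k,N-k}=1$ for $k\ge0$, and $\omega_{-1,j}=0$. From (\ref{graded}), (\ref{interlace}) and (\ref{good}) we obtain
\begin{align*}
\rho^*&\le4\sqrt N\sum_{k,j}\omega_{k,j}(\omega_{k,j-1}+\omega_{k-1,j})
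\le8\sqrt N\sum_{k=0}^{N-1}\sum_{j=0}^{N-k}\omega_{k,j}^2\\
&\le8\sqrt N\,(2N+25600N^6).
\end{align*}
Hence $\rho\le2\rho^*<10^6N^{13/2}$.
\end{proof}

We can now analyze Algorithm $W_3$ with any QR procedure of this kind.

\begin{theorem}\label{general}
There is an absolute constant $c_1$ with the following property. Assume {\rm(A1)} and {\rm(A2)}, and let $A$ be a symmetric floating-point matrix. Suppose that step 7 of Algorithm $W_3$ uses a $(\kappa,\eta)$-stable procedure, where
\[
\kappa\ge\kappa_2(D),\qquad\eta\ge\varepsilon_0,\qquad\kappa^2\eta\ll1,\qquad n^{3/2}m\eta\ll1,
\]
and that $\zeta=c_1m\eta$. Then there is $L\in\cL$ such that, with $\hat A$ as in Lemma~\ref{proj},
\begin{equation}\label{sharpbound}
\nf{\tilde L-L}\lesssim m\eta\,\nt L,\qquad\nf{\hat A-LL^T}\lesssim n^{3/2}m\eta\,\nt{\hat A}.
\end{equation}
If $s=1$, the factor $n^{3/2}m\eta$ in (\ref{sharpbound}) can be replaced by $\sqrt n\,\varepsilon_0+m\eta$.
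\end{theorem}

\begin{proof}
Let $\lambda_j$ and $s$ be the computed numbers. Define $\sigma_j$, $\Sigma$, $D$ and $\hat D=\diag(\Sigma,\Sigma^{-1})$ exactly in terms of them. Their computed entries have relative errors $\lesssim u$, because $\lambda_j\ge0$ and each square root contracts the error already present. Since $\sigma_1\ge\dots\ge\sigma_n\ge s$, the matrix $D$ satisfies the hypotheses of Lemma~\ref{shadow}.

\smallskip
\emph{Steps 1--6.} Take $Z$ from Lemma~\ref{takagi}. Suppose that $s>1$. The singular values of $\re Z$ are found with errors $\lesssim\varepsilon_0$ by applying the eigensolver to $\left(\begin{smallmatrix}0&\re\tilde Z\\ \re\tilde Z^T&0\end{smallmatrix}\right)$. Each of these $n$ values is at distance less than $2\zeta$ from at most one of the $n+1$ candidates in step 5. So, if $c_1$ is large enough, the chosen candidate is at distance at least $\zeta$ from all of them. We rename $e^{\iu\phi}Z$ as $Z$. By Lemma~\ref{phase},
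\begin{equation}\label{away}
\nt{(\re Z)^{-1}}\le1/\zeta\qquad\text{if }s>1 .
\end{equation}
This replacement changes $Z\Lambda Z^T$ by $\cO(n^{3/2}\zeta\nt K)$.

In either case, let $V_0$ be the orthogonal symplectic matrix formed exactly from $Z$ in step 6. Then $\tilde V_0=V_0+\cO(\varepsilon_0)$. The real form of $z\mapsto Z\Lambda Z^T\bar z$ is
\begin{equation}\label{Kprime}
K'=V_0^T\diag(\Lambda,-\Lambda)V_0=K+\cO\bigl((\sqrt n\,\varepsilon_0+n^{3/2}\zeta)\nt K\bigr),
\end{equation}
and the term with $\zeta$ is absent if $s=1$.

\smallskip
\emph{Step 7.} We construct orthogonal symplectic matrices $V_i$ for which $h_i=\nf{\tilde V_i-V_i}\lesssim\eta$. Suppose that $V_{i-1}$ has been constructed. The computed product $B$ that is passed to the QR procedure equals $D\hat V$, with $\hat V=\tilde V_{i-1}+\cO(\sqrt Nu)$. By Definition~\ref{stable},
\[
\tilde Q_i=\cQ\bigl(DV_{i-1}(I+F_i)\bigr)+\cO(\eta),\qquad F_i=\cO(h_{i-1}+\eta).
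\]
Apply Lemma~\ref{average} with $M=DV_{i-1}$, and conjugate the resulting matrix $G$ by $V_{i-1}$. We get a symplectic $G_i=I+\cO(h_{i-1}+\eta)$ such that $V_i=\cQ(DG_iV_{i-1})$ satisfies
\[
h_i\le c\eta+c\kappa^2(h_{i-1}+\eta)^2 .
\]
Here $c$ is an absolute constant, which we take so large that $h_0\le c\eta$. Since $\kappa^2\eta\ll1$, induction gives $h_i\le2c\eta$ for all $i$. The identity $\cQ(M\cQ(M'))=\cQ(MM')$ and Lemma~\ref{shadow} now yield
\begin{equation}\label{Vm}
V_m=\cQ(XD^mYV_0),\qquad X,Y=I+\cO(m\eta),
\end{equation}
with $X$ and $Y$ symplectic. The constant in (\ref{Vm}) does not depend on $c_1$.

\smallskip
\emph{Removal of the scaling $s$.} Put $T=YV_0$. We claim that there is a symplectic $G=I+\cO(\eta)$ such that the first $n$ columns of $G\hat DT$ are $s$ times those of $D^mT$. If $s=1$, take $G=I$.

Let $s>1$. For $c_1$ large enough, (\ref{away}) and (\ref{Vm}) give $\nt{T_{11}^{-1}}\le2/\zeta\le1/u$. As $T$ is symplectic, the matrix
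\[
S=s^2\,\Sigma^{-1}T_{21}T_{11}^{-1}\Sigma^{-1}
\]
is symmetric. From $s/\sigma_n\le2u$ and $\nt{T_{21}}\le2$ we get $\nt S\le8u$. The first $n$ columns of $sD^mT$ and of $\hat DT$ are, respectively,
\[
\begin{pmatrix}I\\S\end{pmatrix}\Sigma T_{11}\qquad\text{and}\qquad\begin{pmatrix}I\\s^{-2}S\end{pmatrix}\Sigma T_{11}.
\]
So the claim holds with $G=\left(\begin{smallmatrix}I&0\\(1-s^{-2})S&I\end{smallmatrix}\right)$.

\smallskip
\emph{Step 8.} Define the symplectic matrix $L$ by
\[
L^T=V_m^T\,XG\hat DY\,V_0 .
\]
By (\ref{Vm}) and the claim, $L_{12}=0$ and $L_{11}$ is lower triangular with positive diagonal. Symplecticity then forces $L_{22}=L_{11}^{-T}$, so $L\in\cL$. Furthermore,
\begin{equation}\label{Lclose}
L=V_0^T\hat DV_m+\cO(m\eta\,\sigma_1),\qquad\nt L\ge\sigma_1/2 .
\end{equation}
The product computed in step 8 is $V_0^T\hat DV_m+\cO(\eta\sigma_1)$. Setting to zero entries at which $L$ vanishes cannot increase the distance to $L$. Since $L$ has positive diagonal, the change of the diagonal adds at most $\cO(\sqrt Nu\sigma_1)$ to that distance. This proves the first bound in (\ref{sharpbound}).

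By (\ref{Lclose}), $LL^T=V_0^T\hat D^2V_0+\cO(m\eta\sigma_1^2)$, and $V_0^T\hat D^2V_0=g(K')$. The function $g$ has Lipschitz constant $2$, so (\ref{lip}) gives $\nf{g(K')-\hat A}\le2\nf{K'-K}$. By (\ref{Kprime}) and $\nt K\le\nt{\hat A}$, we have $\sigma_1^2=\nt{g(K')}\le2\nt{\hat A}$, and the second bound follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
If $\lambda_1=0$, then $\Sigma=I$. Otherwise $\sigma_1^2/\sigma_n^2\le\lambda_1/\lambda_n\le2/u$, because $g(x)/x$ decreases for $x>0$. Also $\sigma_n/s\le2/u$. In both cases,
\begin{equation}\label{range}
\sigma_1/s\le3u^{-3/2}\qquad\text{and}\qquad(\sigma_1/s)^2\le g(\lambda_1)\lesssim1+\nt A .
\end{equation}

In the deterministic version $\kappa_2(D)\le5$, so Theorem~\ref{general} applies with $\kappa=5$ and $\eta\lesssim\varepsilon_0$. The minimality of $m$ gives $m\lesssim1+\log(\sigma_1/s)$, and (\ref{range}) gives the bound in (b).

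In the randomized version $\kappa_2(D)=(\sigma_1/s)^{1/8}\le\kappa$ with $\kappa=2u^{-3/16}$. Let $\eta$ be a large constant multiple of $(p_0(n)+n^8)u$. Then $\kappa^2\eta\lesssim(p_0(n)+n^8)u^{5/8}$. If $p$ is a large constant multiple of $(p_0+n^8)^2$, the hypothesis $\varepsilon\le1/20$ implies all the smallness conditions of Theorems~\ref{RG} and~\ref{general}, for both versions. Each of the $16$ calls of Algorithm RG needs at most two attempts on average, which gives (a).

With this $p$, the bounds (\ref{sharpbound}) imply
\begin{equation}\label{final}
\nf{\tilde L-L}\le\varepsilon\nt L,\qquad\nf{\hat A-LL^T}\le\varepsilon\nt{\hat A}.
\end{equation}
By Lemma~\ref{proj}, $\nf{A-LL^T}\le\varepsilon\nt A+\sqrt2(1+\varepsilon)\delta(A)$, and $\sqrt2(1+\varepsilon)<\frac32$.
\end{proof}

In particular, the two error measures used in \cite{BRSS,Maks} are small at the same time.

\begin{corollary}\label{measures}
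Under the assumptions of Theorem~\ref{main}, put $a=\nt A+\sqrt2\,\delta(A)$. Then
\[
\nf{A-\tilde L\tilde L^T}\le4\varepsilon a+\sqrt2\,\delta(A),\qquad\nf{\Omega(\tilde L)}\le3\varepsilon a .
\]
\end{corollary}

\begin{proof}
By (\ref{final}) and Lemma~\ref{proj}, $\nt L^2\le(1+\varepsilon)a$. Both $\nf{\tilde L\tilde L^T-LL^T}$ and $\nf{\tilde L^TJ\tilde L-L^TJL}$ are at most $(2\varepsilon+\varepsilon^2)\nt L^2\le3\varepsilon a$. It remains to use $L^TJL=J$ and $\nf{A-LL^T}\le\varepsilon a+\sqrt2\,\delta(A)$.
\end{proof}

\begin{remark}\label{sharp}
The form of (\ref{mainbound}) cannot be simplified. First, $\nf{A-LL^T}\ge\delta(A)$ for every $L\in\cL$. Second, one cannot require $\tilde L\in\cL$. That would give $\tilde l_{11}\tilde l_{n+1,n+1}=1$, so in binary arithmetic $\tilde l_{11}$ would be a power of two. For $A=\diag(2,\frac12)\in\cS$, the factorization error would then be at least $1$.
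\end{remark}

\section{Numerical examples}\label{examples}

The following examples show that Algorithms $W_1$ and $W_2$ do not have the properties stated in Theorem~\ref{main}. They use IEEE double precision with rounding to nearest, so $u=2^{-53}$. They are worked out by hand; we report no machine experiments. For $n=1$ we have $\Omega(X)=(\det X-1)J$.

\begin{example}
Let $t=2^{26}$ and
\[
A=\begin{pmatrix}t^2+1&t^2+t+1\\t^2+t+1&t^2+2t+2\end{pmatrix}.
\]
The entries are integers below $2^{53}$ and $\det A=1$, so $A$ is an exactly stored element of $\cS$. The floating-point numbers in $[t,2t]$ have spacing $1/t$, and $\sqrt{t^2+1}<t+1/(2t)$. Algorithm $W_2$ therefore computes $\tilde l_{11}=t$ and $\tilde l_{21}=t+1+1/t$. The square of $\tilde l_{21}$ is rounded to $t^2+2t+3$. The computed Schur complement is $-1$, and the algorithm breaks down. On the exactly stored symplectic matrix $\diag(A,A^{-1})$ of order $4$, both $W_1$ and $W_2$ break down in their first step.
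\end{example}

\begin{example}
Let $t=2^{28}$. Rounding the last entry of $\left(\begin{smallmatrix}t&t\\t&t+1/t\end{smallmatrix}\right)\in\cS$ upwards gives a matrix $A$ with $\delta(A)\le u\nt A$. Algorithm $W_2$ factors it without any rounding error:
\[
A=\begin{pmatrix}t&t\\t&t+2^{-24}\end{pmatrix},\qquad
\tilde L=\begin{pmatrix}2^{14}&0\\2^{14}&2^{-12}\end{pmatrix},\qquad\Omega(\tilde L)=3J .
\]
If $\tilde L+\Delta$ is symplectic, then $3\le2\nt{\tilde L}\nt\Delta+\nt\Delta^2$. This forces $\nt\Delta>\frac14\sqrt u\,\nt{\tilde L}$. So $\tilde L$ is symplectic to only about half of the working digits.
\end{example}

\begin{example}
Let $t=2^{28}$ and $A=\diag(1/(4t),t)$. Again $\delta(A)\le u\nt A$. Algorithm $W_1$ returns a symplectic factor with $\tilde L\tilde L^T=\diag(1/(4t),4t)$, so its relative factorization error equals $3$.
\end{example}

\section{Conclusions}\label{conclusions}

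Under the assumptions of Theorem~\ref{main}, Algorithm $W_3$ returns a matrix close to an exactly symplectic triangular factor $L$. The product $LL^T$ approximates $A$ within a factor $\frac32$ of the best possible Frobenius error, up to rounding terms that are bounded independently of all condition numbers. Compared with Theorem~\ref{old}, the symplectic structure is preserved and breakdown is excluded.

These gains have a price. Our bounds are normwise, and we do not prove an analogue of the componentwise bound in Theorem~\ref{old}. Algorithm $W_3$ also needs more operations than Algorithm $W_2$, and its bounds grow faster with $n$. This applies most of all to the randomized version, whose purpose is to show that cubic cost suffices. The deterministic version has much smaller error constants and uses only standard routines. We do not know whether its logarithmic factor can be removed in the model (A1) without randomization.

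\end{document}
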